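# Network-robust standard errors on random networks: a friendship paradox and its correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network experiments are commonly analyzed with network HAC standard errors, whose design-based bias is usually read as a variance of the individual effects. We evaluate this bias on sparse Erdős–Rényi and block-model networks, allowing effects to depend on network position. Its leading term is the average neighborhood size times the squared gap between a centrality-weighted average effect and the plain average effect. At the recommended bandwidth, a nonzero gap gives intervals of length $n^{-1/4+o(1)}$ around a root-$n$ consistent estimator. This happens even in the linear-in-means model with homogeneous coefficients. We also compute the constant term of the bias. Under weak community structure, it is nonnegative for all outcome models in our class if and only if the mean degree is at least two. Combining two adjacent bandwidths then restores valid root-$n$ intervals. With observed groups, a second correction does so without either condition.

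## 1 Introduction

Experiments on social networks measure how a treatment given to one unit affects others. Design-based analyses hold the network and the potential outcomes fixed and define effects through exposure mappings (Aronow and Samii, 2017). Leung (2022) allowed interference that decays with path distance and proposed a heteroskedasticity and autocorrelation consistent (HAC) variance estimator. Gao and Ding (2023) obtained such estimators from weighted least squares (WLS), with or without covariates. Without covariates, the asymptotic bias in both papers is
$$
R=\frac1n\sum_{i,j}(\tau_i-\tau)(\tau_j-\tau)\,1\{\ell(i,j)\le b\},\tag{1}
$$
where the $\tau_i$ are individual effects with average $\tau$, $\ell$ is path distance, and $b$ is the bandwidth.

Leung (2022) interprets (1) as a variance of the effects, in the spirit of Neyman (1923). However, the consistency theory for network HAC estimators requires means that are constant given the network (Kojevnikov, Marmer and Song, 2021). This fails when effects depend on network position, as they do under peer effects. Gao and Ding (2023) note that (1) can be negative and remove the negative eigenvalues of the kernel. Yap (2026) proves optimality properties of this adjustment among quadratic estimators that must be conservative for every mean vector. Other work assumes that the bias is nonnegative (Kuriksha and Hung, 2026).

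We ask how (1) behaves when the network is drawn from a standard sparse random graph model and the effects are generated by that network. A unit enters (1) once for every unit within distance $b$ of it. Central units are therefore overweighted, as in the friendship paradox (Feld, 1991), and subtracting $\tau$ does not center the sum.

We give three results. First, this miscentering produces a term that grows exponentially with the bandwidth, and the eigenvalue adjustment cannot remove it. Second, the remaining constant is a variance plus a quadratic form with one negative direction. Its sign has a sharp threshold at mean degree two. Third, two corrections remove the divergent term and remain exact under constant effects. To our knowledge, the expansion, the threshold and the corrections are new.

The leading term is foreshadowed by results on the outlying eigenvalues of path and distance matrices (Massoulié, 2014; Stephan and Massoulié, 2019; Abbe et al., 2020), and we borrow path counting and tree coupling from that literature. Its spectral remainders grow exponentially in $b$, so they do not determine the constant term. For that term we adapt the second-moment calculations for local counts in random graphs (Barbour, Karoński and Ruciński, 1989).

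**Organization of the paper.** Section 2 describes the model. Section 3 expands the HAC estimator and corrects it. Section 4 treats covariates, Section 5 gives examples, and Section 6 lists what remains open. Proofs are in the appendix.

**Notation.** Write $\iota$ for a vector of ones and $\bar f=n^{-1}\sum_i f_i$. Unit $i$ has degree $d_i$ and neighborhoods $\mathcal N(i,r)=\{j:\ell(i,j)\le r\}$. Put $M_n(b)=n^{-1}\sum_i|\mathcal N(i,b)|$ and $M_n^\partial(b)=M_n(b)-M_n(b-1)$. Constants $C$ do not depend on $n$, on the bandwidth, or on a truncation radius.

## 2 Framework, estimators and assumptions

### 2.1 Setup

Unit $i$ has a nonrandom group $g_i\in\{1,\dots,q\}$, attributes $\varepsilon_i$ and a treatment $D_i$. The groups need not be observed. The *marks* $(\varepsilon_i,D_i)$ are independent and identically distributed, and independent of the adjacency matrix $A$. Inference is design-based: it conditions on $\mathcal F=\sigma(A,\varepsilon_1,\dots,\varepsilon_n)$.

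Let $Y_i$ be the outcome and $T_i$ an exposure with values in a finite set. Define
$$
\pi_i(t)=\mathbb P(T_i=t\mid\mathcal F),\qquad \omega_i(t)=\frac{1(T_i=t)}{\pi_i(t)},\qquad \mu_i(t)=\mathbb E\{\omega_i(t)Y_i\mid\mathcal F\}.
$$
For a contrast with $\sum_tG_t=0$, let $\tau_i=\sum_tG_t\mu_i(t)$. The estimand is $\tau=n^{-1}\sum_i\tau_i$.

### 2.2 Hájek and HAC estimators

Regressing $Y_i$ on the exposure dummies with weights $1/\pi_i(T_i)$ gives the Hájek estimators $\hat\mu(t)$ and $\hat\tau=\sum_tG_t\hat\mu(t)$. The HAC standard error from this fit is $\hat\sigma(b)/\sqrt n$, where
$$
\hat\sigma^2(b)=\frac1n\sum_{i,j}\hat X_i\hat X_j1\{\ell(i,j)\le b\},\qquad
\hat X_i=\sum_tG_t\frac{\omega_i(t)}{\bar\omega(t)}\{Y_i-\hat\mu(t)\}.\tag{2}
$$
The adjusted estimator $\hat\sigma_+^2(b)$ of Gao and Ding (2023) adds a positive semidefinite matrix to the kernel, so $\hat\sigma_+^2(b)\ge\hat\sigma^2(b)$.

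Let $\mathcal L$ be the average path length in the largest component. If $\mathcal L<2\log n/\log\bar d$, both Leung (2022) and Gao and Ding (2023) recommend rounding $\mathcal L/2$ to obtain $b$, subject to a fixed lower bound.

### 2.3 Main assumptions

**Assumption 1 (Network).** Group $k$ has $np_k$ units, with $p_k>0$ fixed. Links are independent with $\mathbb P(A_{ij}=1)=\kappa_{g_ig_j}/n$, where $\kappa$ is fixed, symmetric and entrywise positive. The matrix $H=(\kappa_{kl}p_l)$ has largest eigenvalue $\lambda>1$.

The matrix $H$ is self-adjoint for $\langle u,v\rangle=\sum_kp_ku_kv_k$. Let $\phi>0$ be its leading eigenvector, with $\langle\phi,\phi\rangle=1$. The limiting mean degree is $d_*=\langle\iota,H\iota\rangle\le\lambda$. The Erdős–Rényi model has $q=1$ and $d_*=\lambda$.

A *unit statistic* $f$ is a measurable, isomorphism-invariant function of a rooted, connected, locally finite graph with groups and marks. It does not depend on $n$, and $f_i$ is its value at root $i$. The *$r$-view* of $i$ consists of $\mathcal N(i,r)$, its groups and marks, and the links that meet $\mathcal N(i,r-1)$. Let $f^{(r)}$ be $f$ evaluated on the $r$-view. We call $f$

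- *$r$-local* if $f=f^{(r)}$;
- *approximately local* if it is bounded and $\sup|f-f^{(r)}|\to0$;
- *regular* if it is bounded and $\sup|f-f^{(r)}|\le C\rho^r$ for some $0<\rho<\lambda^{-2}$.

The last two classes are closed under sums, products and conditional expectation given $\mathcal F$.

**Assumption 2 (Exposure).** $T$ is $r$-local for some $r$, and $\pi_i(t)$ is bounded away from zero.

**Assumption 3 (Decaying interference).** $Y$ is approximately local.

**Assumption 4 (Summable interference).** $Y$ is regular.

**Assumption 5 (Weak communities).** All eigenvalues of $H$ other than $\lambda$ lie in $(-1,1)$.

Assumption 4 makes $\sum_s\lambda^s\rho^{s/2}$ finite. It is the counterpart of Assumption 6(a) of Gao and Ding (2023), but it also restricts dependence on distant links and attributes. Assumption 5 holds for the Erdős–Rényi model and for all rank-one models $\kappa_{kl}=\kappa_k\kappa_l$ of degree heterogeneity.

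## 3 The HAC estimator on random networks

### 3.1 The leading term

Near a typical unit, the network resembles a branching tree. The root $o$ is in group $k$ with probability $p_k$, and each vertex in group $k$ has an independent Poisson$(H_{kl})$ number of children in group $l$. Vertices carry independent marks. Write $\mathbf E$ for expectation on this tree, with unit statistics evaluated at $o$.

Let $N_s(k)$ count the group-$k$ vertices at depth $s$. The martingale limit
$$
W=\lim_{s\to\infty}\lambda^{-s}\sum_k\phi_kN_s(k)
$$
measures the centrality of the root. Put $a(f)=\mathbf E(Wf)$ and
$$
X_i=\sum_tG_t\omega_i(t)\{Y_i-\mathbf E\mu_o(t)\},\qquad m_i=\mathbb E(X_i\mid\mathcal F)=\tau_i-\mathbf E\tau_o .
$$
The *centrality gap* is
$$
\eta=\frac{a(m)}{a(1)}=\frac{\mathbf E(W\tau_o)}{\mathbf EW}-\mathbf E\tau_o .
$$
Bandwidths may depend on the data. Conditions on them are understood to hold in probability.

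**Theorem 3.1.** Suppose Assumptions 1–3 hold, $b_n\to\infty$, and $\lambda^{b_n}\le n^{1-\epsilon}$ for some $\epsilon>0$. Then
$$
\hat\sigma^2(b_n)/M_n(b_n)=\eta^2+o_{\mathbb P}(1).
$$
If $d_*>1$, the recommended bandwidth satisfies these conditions and has $M_n(b_n)=n^{1/2+o_{\mathbb P}(1)}$. If also $\eta\ne0$, the resulting HAC standard error is $n^{-1/4+o_{\mathbb P}(1)}$, and the adjusted standard error is at least as large.

The sampling error is of smaller order. For regular $f$, let $\sigma^2(f)=\lim n\operatorname{Var}(\bar f)$, with the variance taken over both links and marks. Lemma A.5 shows that the limit exists. Put $\Sigma=\sigma^2(X-m)$. The next statement is a version, under our assumptions, of Theorem 3.1 of Gao and Ding (2023).

**Proposition 3.1.** Under Assumptions 1–4, the law of $\sqrt n(\hat\tau-\tau)$ given $\mathcal F$ converges weakly in probability to the normal law with mean zero and variance $\Sigma$.

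When $\eta\neq0$, the usual test therefore has vanishing power against all alternatives at distance $O(n^{-1/2})$. Coverage statements below are conditional on $\mathcal F$ and assume $\Sigma>0$.

### 3.2 The constant term and its sign

Define vectors in $\mathbb R^q$ by
$$
u_s(f)_k=\frac{\mathbf E\{fN_s(k)\}}{p_k},\qquad v_r(f)=\sum_{s=0}^ru_s(f),\qquad c(f)=\lim_{r\to\infty}\{v_r(f)-Hv_{r-1}(f)\}.
$$
Under Assumption 5, let
$$
\Gamma(f)=\sigma^2(f)+\langle c(f),(I-H)^{-1}c(f)\rangle .\tag{3}
$$
Call $b_n$ *moderate* if $b_n\to\infty$ and $\lambda^{b_n}\le n^{1/2-\epsilon}$ for some $\epsilon>0$. Rounding $\mathcal L/3$ gives such a bandwidth. The restriction is close to the condition $M_n(b_n)=o(\sqrt n)$ of Gao and Ding (2023).

**Theorem 3.2.** Under Assumptions 1–5, for moderate $b_n$,
$$
\hat\sigma^2(b_n)=\Sigma+\Gamma(m)+\frac{\lambda^{b_n+1}}{\lambda-1}\,a(m)^2+o_{\mathbb P}(1).
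$$

The analogy with Neyman's result would predict the bias $\sigma^2(m)$. Even when $\eta=0$, that prediction misses the second term of (3). In the Erdős–Rényi model this term is $-c(m)^2/(\lambda-1)$. The next theorem determines when it can outweigh the variance.

**Theorem 3.3.** Suppose Assumptions 1 and 5 hold.

(a) If $d_*\ge2$, every regular $m$ with $\mathbf Em=0$ satisfies
$$
\Gamma(m)\ \ge\ \frac{d_*-2}{d_*(d_*-1)}\,\langle c(m),\iota\rangle^2\ \ge\ 0 .
$$
(b) If $d_*<2$, there is an experiment without interference, satisfying Assumptions 2–4, with $a(m)=0$ and $\Gamma(m)<0$. It can be chosen so that the limiting coverage of the nominal 95% HAC interval is arbitrarily small along every moderate bandwidth sequence.

For $d_*\ge2$, the unadjusted estimator is thus asymptotically conservative throughout our class, although its kernel is indefinite. In the example of part (b), all moderate bandwidths give the same wrong limit, so comparing them gives no warning.

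### 3.3 Improving the variance estimator

The divergent term in Theorem 3.2 is geometric in the bandwidth, so two adjacent bandwidths suffice to cancel it. Define the extrapolated estimator
$$
\hat\sigma^2_{\rm ex}=\frac{\hat\lambda\,\hat\sigma^2(b_n)-\hat\sigma^2(b_n+1)}{\hat\lambda-1},\qquad
\hat\lambda=\frac{M_n^\partial(b_n+1)}{M_n^\partial(b_n)} .
$$
This is the usual sandwich estimator with weight $1$ up to distance $b_n$ and weight $-1/(\hat\lambda-1)$ at distance $b_n+1$. It uses neither the groups nor $\kappa$.

**Theorem 3.4.** Under Assumptions 1–5, for moderate $b_n$, we have $\hat\sigma^2_{\rm ex}=\Sigma+\Gamma(m)+o_{\mathbb P}(1)$. If $d_*\ge2$, the interval $\hat\tau\pm1.96\,\hat\sigma_{\rm ex}/\sqrt n$ has length $O_{\mathbb P}(n^{-1/2})$ and limiting coverage at least 95%.

The bias vanishes under constant effects. If $\tau_i$ depends only on $\varepsilon_i$, it equals Neyman's bias $\operatorname{Var}(\tau_i)$.

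When the groups are observed, as they trivially are in the Erdős–Rényi model, we can drop Assumption 5 and the condition $d_*\ge2$. Let
$$
(\hat v_s)_k=\frac1{np_k}\sum_i\hat X_i\,\bigl|\{j\in\mathcal N(i,s):g_j=k\}\bigr|,\qquad
\hat H_{kl}=\frac1{np_k}\sum_{g_i=k,\ g_j=l}A_{ij},
$$
and, for $r=r_n$, define the group-based estimator
$$
\hat\sigma^2_{\rm gr}=\hat\sigma^2(2r)-\langle\hat v_r,\hat v_r\rangle+\langle\hat v_{r-1},\hat H\hat v_{r-1}\rangle .
$$

**Theorem 3.5.** Under Assumptions 1–4, if $2r_n$ is moderate, then $\hat\sigma^2_{\rm gr}=\Sigma+\sigma^2(m)+o_{\mathbb P}(1)$.

This estimator is asymptotically conservative, and its bias is exactly the scaled variance of $\tau$ across draws of the population.

### 3.4 Discussion of other strategies

Worst-case constructions seek validity on a fixed network for arbitrary effects (Harshaw, Middleton and Sävje, 2021; Park and Wager, 2026; Yap, 2026). Our corrections rely on Assumption 1 and carry no such guarantee. They can also be negative in finite samples.

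Leung (2019) studies HAC estimators with nonconstant means under spatial models of link formation. Li and Wager (2022) use random graphs with growing degrees and balance leading eigenvectors to improve a point estimator. Combining bandwidths is an instance of Richardson extrapolation, which Politis and Romano (1995) use against truncation bias in time series. That bias shrinks with the bandwidth, whereas the one removed here grows.

## 4 Covariate adjustment by regression

Let $x_i$ be a vector of regular, $\mathcal F$-measurable unit statistics with nonsingular covariance on the tree. The additive fit includes $x_i-\bar x$ as regressors. The fully-interacted fit of Lin (2013) interacts them with the exposure dummies.

With regressor vector $z_i$ (dummies first), weight $w_i=1/\pi_i(T_i)$ and residual $e_i$, the HAC estimator is the quadratic form in (2) with
$$
\hat X_i=(G,0)\Bigl(n^{-1}\sum_jw_jz_jz_j^\top\Bigr)^{-1}z_iw_ie_i .\tag{4}
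$$
Let $\gamma(t)$ be the limiting slope at exposure $t$, and redefine
$$
X_i=\sum_tG_t\omega_i(t)\{Y_i-\mathbf E\mu_o(t)-(x_i-\mathbf Ex)^\top\gamma(t)\},\qquad m_i=\mathbb E(X_i\mid\mathcal F).\tag{5}
$$

**Theorem 4.1.** Proposition 3.1 and Theorems 3.1, 3.2, 3.4 and 3.5 hold for both fits, with $X$ and $m$ as in (5) and $\eta=a(m)/a(1)$. The additive fit leaves $m$ unchanged. For the fully-interacted fit, $m$ is the residual from the population regression of $\tau_o$ on $(1,x_o)$.

Additive adjustment therefore never removes the divergent term. Full interaction removes it when effects are linear in $x_i$, but it can also create it. Take $\tau_i=\varepsilon_i$ and $x_i=\varepsilon_i+1(d_i>0)$, with $\varepsilon_i$ bounded and nonconstant. The unadjusted fit has $\eta=0$. Because $W=0$ at an isolated root, the interacted fit has
$$
\eta=-\mathbf P(d_o=0)\operatorname{Var}(\varepsilon_o)/\operatorname{Var}(x_o)\neq0 .
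$$

## 5 Examples

**Example 5.1 (Effects that depend on degree).** In the Erdős–Rényi model, let $T_i=D_i$ and $Y_i=\varepsilon_i+\psi(d_i)D_i$, with $\varepsilon_i$ and $\psi$ bounded. Let $\zeta$ be the squared correlation between $\tau_o$ and $d_o$. The two ends of a path in the tree have independent, size-biased degrees. At fixed $b\ge2$, the limiting bias is therefore
$$
\operatorname{Var}(\tau_o)\Bigl\{1+\zeta\,\frac{\lambda^b-1}{\lambda-1}\Bigr\}.
$$
The factor in braces becomes $1-\zeta/(\lambda-1)$ for $\hat\sigma^2_{\rm ex}$ and $1+\zeta$ for $\hat\sigma^2_{\rm gr}$. The table evaluates these limits at $\zeta=1/4$, in units of Neyman's bias.

| $\lambda$ | HAC, $b=2$ | HAC, $b=3$ | HAC, $b=4$ | Extrapolated | Group-based |
|---|---|---|---|---|---|
| 3 | 2.00 | 4.25 | 11.00 | 0.88 | 1.25 |
| 8 | 3.25 | 19.25 | 147.25 | 0.96 | 1.25 |

**Example 5.2 (Linear-in-means).** In the Erdős–Rényi model with $\lambda\ge2$, let $T_i=D_i$ be fair coin flips and
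$$
Y=\alpha\iota+\beta\tilde AY+\delta\tilde AD+\xi D+\varepsilon,\qquad|\beta|<1 .
$$
Here $\varepsilon_i$ is bounded and $\tilde A$ is the row-normalized adjacency matrix, with zero rows for isolated units. Appendix A.3 shows that Assumption 3 holds and that $\hat\tau-\tau=O_{\mathbb P}(n^{-1/2})$. It also shows that $\eta\ne0$ whenever $\delta+\beta\xi\ne0$ and $\beta$ avoids a discrete subset of $(-1,1)$. The $n^{-1/4}$ rate is thus generic in this model, although its constant can be small.

**Example 5.3 (Strong communities).** Take two equal groups with $\kappa_{11}=\kappa_{22}$, no interference, and $\tau_i=\pm1$ according to group. The limiting bias at fixed $b$ is $\sum_{s=0}^b\lambda_2^s$, where $\lambda_2=(\kappa_{11}-\kappa_{12})/2$. If $\lambda_2<-1$, it tends to $-\infty$ along odd bandwidths. The conservativeness of the unadjusted estimator therefore requires a spectral condition. Theorem 3.5 still applies.

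## 6 Extensions to other networks

The constant term and the corrections require moderate bandwidths and Assumption 4. Only Theorem 3.1 covers the recommended bandwidth and slowly decaying interference. We have not treated clustered or geometric networks, heavy-tailed degrees, or exposures whose propensities vanish with the degree. We also have no correction for communities that are both strong and unobserved.

## Appendix A: Proofs

### A.1 Auxiliary results

For unit statistics $f$ and $h$, define
$$
Q_{n,b}(f,h)=\frac1n\sum_{\ell(i,j)\le b}f_ih_j,\qquad Q_b(f,h)=\mathbf E\sum_{j:\ell(o,j)\le b}f_oh_j .
$$
We omit the second argument when $h=f$. For a view or family of views $F$ of radius $r$, let $|F|$ be its number of vertices, $|F|_k$ the number in group $k$, and $F^\circ$ the set of vertices at depth below $r$.

We use the standard *spine formula*, obtained by applying the Mecke formula for Poisson processes $s$ times:
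$$
\mathbf E\sum_{j:\ell(o,j)=s}\Psi(o,j)=\sum_{k_0,\dots,k_s}p_{k_0}H_{k_0k_1}\cdots H_{k_{s-1}k_s}\,\mathbb E_{k_0,\dots,k_s}\Psi(0,s).\tag{A1}
$$
Here $\Psi$ is a function of the marked tree and two of its vertices. The last expectation concerns a path $0,\dots,s$ with groups $k_0,\dots,k_s$, with an independent branching tree grown from each of its vertices. The weights are invariant under reversal of the path and sum to $\langle\iota,H^s\iota\rangle\le\lambda^s$.

**Lemma A.1.** For each $\nu\ge2$, the $L^\nu$ norm of $|\mathcal N(i,s)|$ is at most $C_\nu\lambda^s$, in the network and in the tree.

*Proof.* Breadth-first search in the network is dominated by a branching process with Binomial$(np_l,\kappa_{kl}/n)$ offspring, whose mean matrix is $H$. In this process or in the tree, let $\Phi_s$ be the sum of $\phi$ over generation $s$.

Given that generation, $\Phi_{s+1}-\lambda\Phi_s$ is a sum of at most $C\Phi_s$ independent centered terms with bounded moments. The Marcinkiewicz–Zygmund inequality gives $\|\Phi_{s+1}-\lambda\Phi_s\|_\nu\le C\|\Phi_s\|_\nu^{1/2}$. Thus $y_s=\lambda^{-s}\|\Phi_s\|_\nu$ satisfies $y_{s+1}\le y_s+C\lambda^{-s/2}(1+y_s)$ and is bounded. Sum over generations. ∎

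In particular, the martingale defining $W$ converges in $L^2$. Conditioning on the $r$-view shows that, for $r$-local $f$ with $r\geq1$,
$$
u_{s+1}=Hu_s\quad(s\ge r),\qquad a=\lambda^{-r}\langle u_r,\phi\rangle,\qquad c=v_r-Hv_{r-1}.\tag{A2}
$$
For regular $f$, Lemma A.1 and (A2) give
$$
u_{r+1}(f)=Hu_r(f)+O((\lambda\rho)^r),\qquad v_r(f-f^{(r)}),\ v_{r-1}(f-f^{(r)})=O((\lambda\rho)^r).\tag{A3}
$$
Hence $c(f)$ exists and equals $\lim_rc(f^{(r)})$.

**Lemma A.2.** The joint law of the $r$-views of $s$ distinct units is within total variation distance $Cs^2\lambda^{2r}/n$ of that of $s$ disjoint independent trees with the same root groups, cut at depth $r$.

*Proof.* Marks have the same law in both models, so we ignore them. Fix a rooted forest $F$ of height at most $r$. A given copy of $F$ is the family of views exactly when its links are present and all other pairs meeting $F^\circ$ are unlinked.

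Count the copies and divide the network probability of $F$ by its branching probability. The ratio is a product of at most $|F|$ factors of the form $1-t/(np_k)$ with $t\le|F|$, and of one factor that is at least
$$
\prod_{i\in F^\circ}\Bigl\{e^{(H\iota)_{g_i}}\prod_k(1-\kappa_{g_ik}/n)^{np_k}\Bigr\}.
$$
So the ratio is at least $1-C|F|^2/n$. The total variation distance is then at most $C\,\mathbf E|F|^2/n$, and Lemma A.1 applies. ∎

**Lemma A.3.** For regular $f$ and $h$:

(a) $\operatorname{Var}Q_{n,b}(f,h)\le C(b+1)^2\lambda^{2b}/n$;

(b) $\operatorname{Var}(\bar f)\le C/n$, $\operatorname{Var}\bigl(\overline{f-f^{(r)}}\bigr)\le C(\lambda\rho)^{2r}/n$, and $\mathbb E\bar f=\mathbf Ef+O(1/n)$.

*Proof.* We apply the Efron–Stein inequality to marks and links. Redrawing the mark of $j$ changes $f_i$ and $h_i$ by at most $C\rho^{\ell(i,j)}$. It therefore changes $nQ_{n,b}$ by at most
$$
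U_j=C\sum_s\rho^s\,|\mathcal N(j,s)|\,|\mathcal N(j,b+s)| .
$$
By Lemma A.1 and $\rho\lambda^2<1$, we have $\|U_j\|_2\le C\lambda^b$.

Now add a link $jj'$, measuring distances in the graph without it. Lemma A.1 holds in that graph because $\mathbb P(A_{jj'}=0)\ge1/2$ for large $n$. The $s$-view of $i$ is unchanged if both $\ell(i,j)$ and $\ell(i,j')$ are at least $s$. Counting also the pairs brought within distance $b$, the change in $nQ_{n,b}$ is at most
$$
U_j+U_{j'}+C\sum_{s=0}^{b-1}|\mathcal N(j,s)|\,|\mathcal N(j',b-1-s)| .
$$
This has $L^2$ norm at most $C(b+1)\lambda^b$. Each of the $O(n^2)$ link indicators has variance $O(1/n)$, which proves (a).

The variance bounds in (b) follow in the same way. For $f-f^{(r)}$, the change at distance $s$ is at most $C\rho^{\max(r,s)}$, and $\sum_s\lambda^s\rho^{\max(r,s)}\le C(\lambda\rho)^r$. For the mean, apply Lemma A.2 to each $f^{(r)}-f^{(r-1)}$ and sum the errors $C\rho^r\lambda^{2r}/n$. ∎

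**Lemma A.4.** For $r$-local $f$ and $h$ bounded by one,
$$
|\mathbb EQ_{n,b}(f,h)-Q_b(f,h)|\le C(b+1)^2\lambda^b(\lambda^b+\lambda^{2r})/n,
$$
where $C$ depends only on $p$ and $\kappa$.

*Proof.* Let $S_s$ sum $f_ih_j$ over all self-avoiding paths of length $s$ in the network, with initial vertex $i$ and final vertex $j$. Call such a path bad if another path of length at most $s$ joins its ends. Then $S_s$ differs from $\sum_{\ell(i,j)=s}f_ih_j$ by at most twice the number of bad paths.

Given that a path $\mathcal P$ is present, the network has the law of $A'\cup\mathcal P$, where $A'$ is an unconditioned copy. If $\mathcal P$ is bad, two of its vertices are within distance $s$ in $A'$. The expected number of paths of length $t$ between two given units is at most $C\lambda^t/n$. Hence $\mathcal P$ is bad with conditional probability at most $C(s+1)^2\lambda^s/n$.

The $r$-views of the ends of $\mathcal P$ are determined by $\mathcal P$ and by the $r$-views in $A'$ of its vertices. By Lemma A.2, the conditional mean of $f_ih_j$ is within $C(s+1)^2\lambda^{2r}/n$ of the corresponding expectation in (A1). Finally, the expected number of paths with given groups is $n\{1+O((s+1)^2/n)\}$ times their weight in (A1). Sum over groups and over $s\le b$. ∎

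Lemmas A.1, A.3 and A.4 give, for regular $f$ and $h$ and all $b$ and $r$,
$$
\mathbb E\bigl|Q_{n,b}(f,h)-Q_b(f^{(r)},h^{(r)})\bigr|\le C\lambda^b\Bigl\{\rho^r+\frac{b+1}{\sqrt n}+\frac{(b+1)^2(\lambda^b+\lambda^{2r})}n\Bigr\}.\tag{A4}
$$
The term $\rho^r$ is absent if $f$ and $h$ are $r$-local.

**Lemma A.5.** Let $L_n$ be the number of links. Fix $r\ge1$, and let $f$ be $r$-local with $|f_i|\le C|\mathcal N(i,r)|$. Then $\sigma^2(f)$ exists and
$$
\sigma^2(f)=Q_{2r}(f)-\langle v_r,v_r\rangle+\langle v_{r-1},Hv_{r-1}\rangle,\tag{A5}
$$
$$
\operatorname{Cov}(\bar f,L_n)\to\langle c(f),\iota\rangle-\mathbf Ef.\tag{A6}
$$
For regular $f$, the limit $\sigma^2(f)$ exists and equals $\lim_r\sigma^2(f^{(r)})$, and (A6) holds.

*Proof.* Let $F$ range over isomorphism classes of $r$-views with groups but no marks. Write $P_n(F)$ for the expected fraction of units with view $F$, and $f(F)$ for the mean of $f$ over marks. Two views are disjoint exactly when their roots are more than $2r$ apart.

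The expected number of ordered pairs with disjoint views $F$ and $F'$ is $n^2P_n(F)P_n(F')J$, where
$$
J=\prod_k\frac{(np_k)_{|F|_k+|F'|_k}}{(np_k)_{|F|_k}\,(np_k)_{|F'|_k}}\prod_{i\in F^\circ,\ j\in F'^\circ}\Bigl(1-\frac{\kappa_{g_ig_j}}n\Bigr)^{-1}
$$
and $(y)_t$ is a falling factorial. The first product enforces disjointness. The second corrects for the pairs that both views require to be unlinked. Thus
$$
n\operatorname{Var}(\bar f)=\mathbb EQ_{n,2r}(f)+\sum_{F,F'}f(F)f(F')P_n(F)P_n(F')\,n(J-1).
$$
By Lemma A.1 with large $\nu$, terms with $\max(|F|,|F'|)>\sqrt n$ contribute $o(1)$, both to the part with $J$ and to the part without it. The other terms satisfy $|n(J-1)|\le C|F||F'|$. For fixed $F$ and $F'$,
$$
n(J-1)\to-\sum_k\frac{|F|_k|F'|_k}{p_k}+\sum_{k,l}\kappa_{kl}|F^\circ|_k|F'^\circ|_l .
$$
Lemmas A.1 and A.2 supply convergence of $P_n$ and uniform integrability. Applied to $3r$-views, they also give $\mathbb EQ_{n,2r}(f)\to Q_{2r}(f)$. This proves (A5).

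Given the view $F$ of a unit, the mean of $L_n-\mathbb EL_n$ is the number of links of $F$ minus $\sum_{i\in F^\circ}(H\iota)_{g_i}$, up to $O(|F|^2/n)$. A tree has $|F|-1$ links. The covariance therefore tends to $\langle v_r,\iota\rangle-\mathbf Ef-\langle v_{r-1},H\iota\rangle$, which is (A6).

The statements for regular $f$ follow from Lemma A.3(b), (A3) and $\operatorname{Var}(L_n)/n\to d_*/2$. ∎

**Lemma A.6.** For bounded $r$-local $f$, with $r\geq1$ and $b\ge2r$,
$$
Q_b(f)=Q_{2r}(f)+\sum_{s=1}^{b-2r}\langle u_r,H^su_r\rangle .\tag{A7}
$$
If $I-H$ is invertible, then
$$
Q_b(f)=\Gamma(f)+\langle u_r,(H-I)^{-1}H^{b-2r+1}u_r\rangle .\tag{A8}
$$

*Proof.* Use (A1) with $s>2r$. Given the groups along the path, the $r$-views of its two ends are independent. Fix $k_r=k$ and $k_{s-r}=l$. By (A1) at length $r$ and reversibility, the two end segments contribute $p_k(u_r)_k$ and $p_l(u_r)_l$. The middle segment contributes $(H^{s-2r})_{kl}/p_l$. Summing over $k$, $l$ and $s$ gives (A7).

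Now insert (A5), writing $u=u_r$ and $v=v_{r-1}$:
$$
Q_b(f)-\sigma^2(f)=\langle v,(I-H)v\rangle+2\langle u,v\rangle+\langle u,(I-H)^{-1}(I-H^{b-2r+1})u\rangle .
$$
Since $c=(I-H)v+u$, completing the square gives (A8). ∎

The last lemma treats all three regressions. The unadjusted fit is the case $\gamma=0$.

**Lemma A.7.** Under Assumptions 1–3, $\max_i|\hat X_i-X_i|=o_{\mathbb P}(1)$. Under Assumptions 1–4, this maximum is $O_{\mathbb P}(n^{-1/2})$, and $\hat\tau-\tau=\bar X-\bar m+O_{\mathbb P}(1/n)$.

*Proof.* By Lemma A.3(b), averages of regular statistics are within $O_{\mathbb P}(n^{-1/2})$ of their tree means. By truncation, averages of approximately local statistics converge to theirs.

Expression (4) is a linear combination of finitely many fixed bounded statistics, with coefficients that are smooth functions of such averages. The limiting Gram matrix is invertible and block diagonal with first block $I$, because $\mathbb E\{\omega_i(t)\mid\mathcal F\}=1$ and the covariates are centered. The limit of (4) is therefore (5), at the stated rates.

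The normal equation for dummy $t$ gives
$$
\bar\omega(t)\{\hat\mu(t)-\bar\mu(t)\}=\frac1n\sum_i\Bigl[\omega_i(t)Y_i-\mu_i(t)-\{\omega_i(t)-1\}\{\bar\mu(t)+(x_i-\bar x)^\top\hat\gamma(t)\}\Bigr].
$$
Under Assumption 4, the averages of $\omega_i(t)Y_i-\mu_i(t)$, $\omega_i(t)-1$ and $\{\omega_i(t)-1\}x_i$ are $O_{\mathbb P}(n^{-1/2})$. Replacing $\bar\omega(t)$, $\bar\mu(t)$, $\bar x$ and $\hat\gamma(t)$ by their limits thus costs $O_{\mathbb P}(1/n)$. Apply the contrast $G$. ∎

### A.2 Proofs of the results in Sections 3 and 4

Conditioning on the tree and its attributes gives $a(X)=a(m)$ and $u_s(X)=u_s(m)$. For regular $X$, the law of total variance gives $\sigma^2(X)=\Sigma+\sigma^2(m)$. Hence $\Gamma(X)=\Sigma+\Gamma(m)$ under Assumption 5.

**Proof of Theorem 3.1.** First let $f$ be bounded and $r$-local. By (A2), (A7) and the Perron–Frobenius theorem, $\lambda^{-b}Q_b(f)\to\lambda a(f)^2/(\lambda-1)$. Divide (A4) by $\lambda^b$ and sum over all $b$ with $\lambda^b\le n^{1-\epsilon}$. The sum tends to zero, so
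$$
\lambda^{-b_n}Q_{n,b_n}(f)=\frac{\lambda\,a(f)^2}{\lambda-1}+o_{\mathbb P}(1),\tag{A9}
$$
even for data-dependent $b_n$. The choice $f=1$ gives the order of $M_n(b_n)$, and hence $Q_{n,b_n}(f)/M_n(b_n)\to a(f)^2/a(1)^2$ in probability.

For any two arrays,
$$
|Q_{n,b}(f)-Q_{n,b}(h)|\le M_n(b)\,\max_i|f_i-h_i|\,\bigl(\max_i|f_i|+\max_i|h_i|\bigr).\tag{A10}
$$
Apply this to $\hat X$ and $X^{(r)}$, use Lemma A.7, and let $r\to\infty$. This proves the first claim.

For the recommended bandwidth we use Bollobás, Janson and Riordan (2007, Theorems 3.14 and 3.16). Under Assumption 1, for each $\epsilon>0$, all but an $o_{\mathbb P}(1)$ fraction of the pairs in the giant component have distance between $(1-\epsilon)\log_\lambda n$ and $(1+\epsilon)\log_\lambda n$. Moreover, the largest finite distance is $O_{\mathbb P}(\log n)$. Thus $\mathcal L=\{1+o_{\mathbb P}(1)\}\log_\lambda n$. Since $1<d_*\le\lambda$, the rule selects $\mathcal L/2$ with probability tending to one, and $\lambda^{b_n}=n^{1/2+o_{\mathbb P}(1)}$. Now apply (A9). ∎

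**Proof of Proposition 3.1.** By Lemma A.7, it suffices to treat $\sqrt n\,\bar\Delta$, where $\Delta=X-m$. Fix $r$. Given $\mathcal F$, the $\Delta_i^{(r)}$ are bounded and centered, with dependency neighborhoods $\mathcal N(i,2r)$. The conditional variance of their normalized sum is $\mathbb E\{Q_{n,2r}(\Delta^{(r)})\mid\mathcal F\}$. It converges in probability to $\sigma^2(\Delta^{(r)})$ by Lemma A.3(a).

Consider $n$ bounded centered terms with dependency neighborhoods of size at most $N$, whose sum has variance of order $n$. Their standardized sum is within Wasserstein distance $O(N^2/\sqrt n)$ of the standard normal law (Ross, 2011, Section 3.2). Here $N=O_{\mathbb P}(n^{1/10})$ by Lemma A.1. This gives the conditional normal limit for $\Delta^{(r)}$; a zero limiting variance is handled by Chebyshev's inequality. Lemma A.3(b) lets us send $r\to\infty$. ∎

**Proof of Theorem 3.2.** Let $f$ be regular and $r=\lfloor b/2\rfloor$. Apply (A8) to $f^{(r)}$ and split $u_r(f^{(r)})$ along $\phi$ and its orthogonal complement. By (A3) and Assumption 5, the orthogonal part tends to zero, and so does its contribution.

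The part along $\phi$ contributes $\lambda^{b+1}a(f^{(r)})^2/(\lambda-1)$. Replacing $a(f^{(r)})$ by $a(f)$ costs $O(\lambda^b\rho^r)=o(1)$. Also $\Gamma(f^{(r)})\to\Gamma(f)$.

Choose a deterministic $b_n'\to\infty$ with $\mathbb P(b_n\ge b_n')\to1$. The sum of (A4) over $b\ge b_n'$ with $\lambda^b\le n^{1/2-\epsilon}$ tends to zero. Therefore
$$
Q_{n,b_n}(f)=\Gamma(f)+\frac{\lambda^{b_n+1}}{\lambda-1}a(f)^2+o_{\mathbb P}(1).\tag{A11}
$$
Take $f=X$. By (A9), (A10) and Lemma A.7, replacing $X$ by $\hat X$ costs $O_{\mathbb P}(\lambda^{b_n}/\sqrt n)=o_{\mathbb P}(1)$. ∎

**Proof of Theorem 3.3.** (a) Write $c=c(m)$. By (A6), the Cauchy–Schwarz inequality and $\operatorname{Var}(L_n)/n\to d_*/2$,
$$
\sigma^2(m)\ge 2\langle c,\iota\rangle^2/d_* .
$$
The form $B(y,y')=\langle y,(I-H)y'\rangle$ has exactly one negative eigenvalue, and $B(\iota,\iota)=1-d_*<0$. Hence $B$ is nonnegative on the $B$-orthogonal complement of $\iota$. Taking $y=(I-H)^{-1}c$ gives
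$$
\langle c,(I-H)^{-1}c\rangle=B(y,y)\ge\frac{B(y,\iota)^2}{B(\iota,\iota)}=-\frac{\langle c,\iota\rangle^2}{d_*-1}.
$$
Add the two bounds.

(b) We first find a centered statistic with negative $\Gamma$. Let $\chi_i=1-d_i/2$. Then $\mathbf E\chi=1-d_*/2>0$ and $\sigma^2(\chi)=d_*/2$. Moreover $u_0(\chi)=\iota-H\iota/2$ and $u_1(\chi)-Hu_0(\chi)=-H\iota/2$, so $c(\chi)=(I-H)\iota$.

Put $f_i=\phi_{g_i}-t\chi_i$ with $t=\langle\phi,\iota\rangle/\mathbf E\chi$. Then $\mathbf Ef=0$ and $c(f)=\phi-t(I-H)\iota$. Since $\sum_i\phi_{g_i}$ is nonrandom,
$$
\Gamma(f)=\frac{t^2d_*}2+\frac1{1-\lambda}-2t\langle\phi,\iota\rangle+t^2(1-d_*)=-\frac1{\lambda-1}-t^2\,\mathbf E\chi<0 .
$$
Cap the degree in $f$ at a large constant and recenter. By (A5) and dominated convergence, this gives a bounded local $f'$ with $\mathbf Ef'=0$ and $\Gamma(f')<0$.

Next we cancel $a(f')$ without changing $\Gamma$. Define the bounded 2-local statistics
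$$
h_i^+=\sum_jA_{ij}1(d_i=2,d_j=1),\qquad h_i=h_i^+-\sum_jA_{ij}1(d_i=1,d_j=2).
$$
On every finite network $\sum_ih_i=0$, so $\mathbf Eh=0$ and adding a multiple of $h$ does not change $\sigma^2$. If $j$ is a leaf attached to $o$, then $\mathcal N(j,s)=\mathcal N(o,s-1)$ for $s\ge2$. Reversibility of (A1) at length one therefore gives $v_s(h)=u_s(h^+)$ for $s\ge2$. By (A2),
$$
c(h)=u_3(h^+)-Hu_2(h^+)=0,\qquad a(h)=(1-\lambda^{-1})\,a(h^+)>0 .
$$
Thus $m=f'-\{a(f')/a(h)\}h$ has $\mathbf Em=a(m)=0$ and $\Gamma(m)=\Gamma(f')<0$.

Finally, let $T_i=D_i$ be fair coin flips, let $\varepsilon_i=\pm s$ with independent fair signs, and set $Y_i=(D_i-\tfrac12)m_i+\varepsilon_i$. Then $X_i=m_i+2(2D_i-1)\varepsilon_i$ and $\Sigma=4s^2$. By Theorem 3.2, $\hat\sigma^2(b_n)/\Sigma\to1+\Gamma(m)/(4s^2)$ in probability. Taking $4s^2$ slightly above $-\Gamma(m)$ makes this limit positive and arbitrarily small. Proposition 3.1 gives the coverage claim. ∎

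**Proof of Theorem 3.4.** Apply (A11) to $f=1$ at $b_n-1$, $b_n$ and $b_n+1$. This gives $M_n^\partial(s)=a(1)^2\lambda^s+o_{\mathbb P}(1)$ for $s=b_n,b_n+1$, so $\hat\lambda-\lambda=o_{\mathbb P}(\lambda^{-b_n})$. By Theorem 3.2,
$$
\hat\sigma^2_{\rm ex}=\Sigma+\Gamma(m)+\frac{\hat\lambda-\lambda}{\hat\lambda-1}\cdot\frac{\lambda^{b_n+1}}{\lambda-1}a(m)^2+o_{\mathbb P}(1)=\Sigma+\Gamma(m)+o_{\mathbb P}(1).
$$
Coverage follows from Theorem 3.3(a) and Proposition 3.1. ∎

**Proof of Theorem 3.5.** Write $r=r_n$. Summing (A4) over the admissible values of $r$, as in the proof of Theorem 3.2, and using Lemma A.7 gives $\hat\sigma^2(2r)=Q_{2r}(X^{(r)})+o_{\mathbb P}(1)$.

Next use (A4) with $f=X$, $h_i=1(g_i=k)$ and $b\in\{r-1,r\}$. The bounds still sum to $o(1)$ after multiplication by $\lambda^r$. Replacing $X$ by $\hat X$ costs $O_{\mathbb P}(\lambda^r/\sqrt n)$. Hence $\hat v_s=v_s(X^{(r)})+o_{\mathbb P}(\lambda^{-r})$ for $s=r-1,r$.

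These vectors are $O_{\mathbb P}(\lambda^r)$, and $\hat H=H+O_{\mathbb P}(n^{-1/2})$ because its entries are scaled binomial counts. Identity (A5) now yields $\hat\sigma^2_{\rm gr}=\sigma^2(X^{(r)})+o_{\mathbb P}(1)=\Sigma+\sigma^2(m)+o_{\mathbb P}(1)$. ∎

**Proof of Theorem 4.1.** The preceding proofs use the regression only through Lemma A.7 and the identity $\mathbf Em=0$. From (5),
$$
m_i=\tau_i-\mathbf E\tau_o-(x_i-\mathbf Ex)^\top\sum_tG_t\gamma(t),
$$
which has mean zero. In the additive fit $\gamma(t)$ does not depend on $t$, so the last sum vanishes. In the fully-interacted fit $\gamma(t)=\operatorname{Var}(x_o)^{-1}\operatorname{Cov}\{x_o,\mu_o(t)\}$, so the sum is the population slope of $\tau_o$ on $x_o$. ∎

### A.3 Details for Example 5.2

The Neumann series for $(I-\beta\tilde A)^{-1}$ shows that $Y$ is approximately local and that
$$
\tau_i=\xi+(\delta+\beta\xi)\sum_{s\ge2}\beta^{s-1}(\tilde A^s)_{ii}.
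$$
For $s\ge1$, the identity $d_i(\tilde A^s)_{ij}=d_j(\tilde A^s)_{ji}$ implies $\sum_i(\tilde A^s)_{ij}\le d_j$. Flipping $D_j$ therefore changes $\sum_i\omega_i(t)Y_i$ by at most $C(1+d_j)$. By the Efron–Stein inequality, the variance of this sum given $\mathcal F$ is at most $C\sum_j(1+d_j)^2=O_{\mathbb P}(n)$. Together with $\bar\omega(t)=1+O_{\mathbb P}(n^{-1/2})$, this gives $\hat\tau-\tau=O_{\mathbb P}(n^{-1/2})$.

Since $\mathbf EW=1$,
$$
\eta=(\delta+\beta\xi)\sum_{s\ge2}\beta^{s-1}\operatorname{Cov}\{W,(\tilde A^s)_{oo}\}.
$$
The series has bounded coefficients, so it is analytic on $|\beta|<1$. It remains to show that its first coefficient is nonzero.

Let $N$ be Poisson$(\lambda)$ and $t_j=\mathbb E(N+j)^{-1}$. The statistic $f=(\tilde A^2)_{oo}$ is the average of $1/d_j$ over the neighbors of $o$, and is zero at an isolated root. Hence $\mathbf Ef=(1-e^{-\lambda})t_1$. By (A1) and (A2) with $r=2$, we have $a(f)=t_1t_2+(1-t_1)t_1$. Using $t_1=(1-e^{-\lambda})/\lambda$ and $t_1-t_2=\{1-e^{-\lambda}(1+\lambda)\}/\lambda^2$, we obtain
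$$
\operatorname{Cov}(W,f)=-\frac{1-e^{-\lambda}}{\lambda^3}\bigl\{1-e^{-\lambda}(1+\lambda+\lambda^2)\bigr\}.
$$
This is negative for $\lambda\ge2$, so the zeros of the series in $(-1,1)$ are isolated. ∎
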